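\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\given}{\,|\,}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\diam}{\mathrm{diam}_\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\tG}{\widetilde G}
\newcommand{\bbR}{\mathbb R}
\newcommand{\calR}{\mathcal R}
\newcommand{\La}{\mathsf L_a}
\newcommand{\Lb}{\mathsf L_b}

\title{\bf Kullback--Leibler Rates for Conditional Flows\\ without Tail Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional normalizing flows can approximate a cut-posterior when an upstream
analysis is available only through its posterior draws. Song, Pramanik and Datta
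justify this with a theorem that bounds the size of flow needed to reach
Kullback--Leibler error $\eps$, uniformly in the conditioning variable. Most of
their proof is spent estimating truncated Gaussian integrals. We prove the
theorem, with the same hypotheses and complexity budget, from one pointwise
inequality: the Kullback--Leibler integrand lies below $\eps$ times the $N(0,4)$
density. The proof needs only a change of variables and the mean value theorem.
We also shorten the proofs of the theorem's applications. The rational quadratic
splines used in the theory turn out to be piecewise linear fractional, which
makes their sensitivity analysis unnecessary and improves the parameter count.
The guarantee for the sample-based estimator follows without a uniform law of
large numbers.
\end{abstract}

\section{Introduction}

A Bayesian analysis often takes some of its inputs from an earlier study, such as
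exposure risk curves or misclassification rates published as posterior draws. The
\emph{cut-posterior} carries the uncertainty in these inputs forward and does not
let the new data revise it \citep{plummer}. \citet{yu} characterized it
variationally, and \citet{carmona} approximated it with normalizing flows. The
method \emph{NeVI-Cut} of \citet{song} fits a conditional flow using the upstream
draws alone.

The theory of NeVI-Cut rests on Theorem~1 of \citet{song}. That theorem turns
approximation of a conditional quantile map on a bounded window into a bound on
the Kullback--Leibler divergence (KLD) that is uniform in the conditioning
variable. Their rates for particular architectures and their guarantees for the
fitted posterior are deduced from it. We know of no proof other than the
original one. The work in the original arguments is of two kinds:
\begin{itemize}
\item For the main theorem, the KLD is split into integrals inside and outside
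the window. The outer part is reduced to three truncated Gaussian integrals.
These are estimated using Mills' ratio, completion of the square and integration
by parts, and the resulting bound is then solved for the width of the window.
\item For the applications, the log-derivative of a spline is differentiated with
respect to its parameters, a network approximation theorem of \citet{yarotsky} is
invoked, and a uniform ergodic law of large numbers is proved by a covering
argument.
\end{itemize}

This paper shows that these steps can be dropped. Our main contribution is a proof
of the main theorem in which no integral has to be estimated. We compare the KLD
integrand with a wider Gaussian density, point by point, and use the fact that a
density has total mass one.

Our second contribution concerns the applications. A common factor cancels from
the numerator and denominator of the spline, and its derivative on each bin then
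lies between the two knot slopes. This one fact gives monotonicity, the growth
envelope and the approximation bound. For the sample-based estimator, lower
semicontinuity of the KLD takes the place of uniform convergence. No result of
\citet{song} is used in any of our proofs.

Section~\ref{sec:back} fixes notation. Section~\ref{sec:theory} states the
results and compares them with earlier work, and Section~\ref{sec:disc} discusses
their scope. The proofs are in the Supplement, beginning with that of the main
theorem.

\section{Background}\label{sec:back}

\subsection{Normalizing Flows}

Let $Z\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$. The
downstream parameter $\theta$ is scalar, as in the theory of \citet{song}. The
upstream parameter $\eta$ ranges over a compact set $K_\eta\subset\bbR^{d_\eta}$
of Euclidean diameter $\diam$. A \emph{conditional flow} is a map $T(\eta,z)$ that
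is $C^1$ in $z$ with $\partial_zT>0$. The density $q_T(\cdot\given\eta)$ of
$T(\eta,Z)$ vanishes off the range of $T(\eta,\cdot)$ and satisfies
\begin{equation}\label{eq:cov}
\log q_T(T(\eta,z)\given\eta)=\log\phi(z)-\log\partial_zT(\eta,z).
\end{equation}
A positive continuous conditional density $p(\theta\given\eta)$, with distribution
function $F_p(\cdot\given\eta)$, is produced in this way by its quantile map
$T_p(\eta,z)=F_p^{-1}(\Phi(z)\given\eta)$. Therefore
\begin{equation}\label{eq:covp}
\log p(T_p(\eta,z)\given\eta)=\log\phi(z)-\log\partial_zT_p(\eta,z).
\end{equation}

\subsection{Variational Cut-Bayes}

Let $\mu$ be the upstream posterior, a probability measure on $K_\eta$, and let
$p(\theta\given\eta)$ be the downstream conditional posterior. The data are fixed
and are left out of the notation. The cut-posterior is
$\mu(d\eta)\,p(\theta\given\eta)\,d\theta$. Given flows $T_\vartheta$ and upstream
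draws $\eta_1,\dots,\eta_N\in K_\eta$ with empirical measure $\mu_N$, put
\[
f_\vartheta(\eta)=\KL\big(q_{T_\vartheta}(\cdot\given\eta)\,\|\,p(\cdot\given\eta)\big),
\qquad
\calR(\vartheta)=\int f_\vartheta\,d\mu,
\qquad
\calR_N(\vartheta)=\int f_\vartheta\,d\mu_N .
\]
NeVI-Cut minimizes $\calR_N$. Its error is measured by $\calR$, which is the KLD
of the fitted joint law from the cut-posterior.

\section{Theory}\label{sec:theory}

\subsection{Uniform KLD Rates for Conditional Normalizing Flows}

We use the two assumptions of \citet{song}. The first describes the target.

\begin{assumption}[Target class]\label{a:p}
The conditional density $p$ is positive, continuous and bounded on
$\bbR\times K_\eta$. For positive increasing functions $L_S,L_{CP}$ and constants
$A_d,B_d\ge0$ and $c,\alpha>0$, the following hold for all $r>0$ and
$\eta,\eta'\in K_\eta$.
\begin{enumerate}[label=(\roman*)]
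\item The function $\log p(\cdot\given\eta)$ is $L_S(r)$-Lipschitz on $[-r,r]$.
\item If $|\theta|\le r$, then
$|\log p(\theta\given\eta)-\log p(\theta\given\eta')|$ and
$|F_p(\theta\given\eta)-F_p(\theta\given\eta')|$ are at most
$L_{CP}(r)\|\eta-\eta'\|_1$.
\item The map $T_p$ is continuous in $\eta$ and $C^1$ in $z$, and
$|\log\partial_zT_p(\eta,z)|\le H(|z|)$ for all $z$, where $H(t)=A_d+B_dt$.
\item For all $\theta$, $p(\theta\given\eta)\ge ce^{-\alpha\theta^2}$.
\end{enumerate}
\end{assumption}

Write $\mathcal P$ for this class. Put $M_0=\sup_\eta|T_p(\eta,0)|$ and
$G(t)=M_0+te^{H(t)}$, so that $|T_p(\eta,z)|\le G(|z|)$. We call a flow $T$
\emph{$(M,\delta)$-close} to $T_p$ if, for all $\eta\in K_\eta$ and $|z|\le M$,
\[
|T(\eta,0)-T_p(\eta,0)|\le\delta,
\qquad
|\log\partial_zT(\eta,z)-\log\partial_zT_p(\eta,z)|\le\delta .
\]

\begin{assumption}[Flow classes]\label{a:F}
For $m\ge1$, $\mathcal F_m=\{T_\vartheta:\vartheta\in\Theta_m\}$ is a family of
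conditional flows, with $\Theta_m\subset\bbR^m$ compact, such that:
\begin{enumerate}[label=(\roman*)]
\item $T_\vartheta(\eta,z)$ is jointly continuous in $(\vartheta,\eta,z)$, and
$\partial_zT_\vartheta(\eta,z)$ is continuous in $\vartheta$.
\item For positive constants $M^*,A^*,B^*$ independent of $m$, every
$T\in\mathcal F_m$ obeys
\begin{equation}\label{eq:env}
|T(\eta,0)|\le M^*,\qquad |\log\partial_zT(\eta,z)|\le A^*+B^*|z|
\qquad(\eta\in K_\eta,\ z\in\bbR).
\end{equation}
\item There is a budget $C(M,\delta)$, defined for $M,\delta>0$, with the
following property. If $p\in\mathcal P$ has $M_0<M^*$ and $m\ge C(M,\delta)$, then
some $T\in\mathcal F_m$ is $(M,\delta)$-close to $T_p$.
\end{enumerate}
\end{assumption}

The original form of (iii) omits the restriction $M_0<M^*$, so ours asks no more.
Integrating \eqref{eq:env} gives
\[
|T(\eta,z)|\le\tG(|z|),\qquad\text{where }\ \tG(t)=M^*+te^{A^*+B^*t}.
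\]

\begin{theorem}[Uniform KLD rate; \citealp{song}, Theorem 1]\label{t:main}
Let Assumptions~\ref{a:p} and~\ref{a:F} hold with $M^*>M_0$, $A^*>A_d$ and
$B^*>B_d$, and fix any $R\ge2$. There is an $\eps_0\in(0,1)$, depending only on
$M^*,A^*,B^*,\alpha,c$, with the following property. For $0<\eps\le\eps_0$, put
\begin{equation}\label{eq:Md}
M=R\sqrt{-\log\eps},\qquad
\delta=\frac{\eps}{6\{1+\tG(M)L_S(\tG(M))\}} .
\end{equation}
Then for every $m\ge C^*(\eps):=C(M,\delta)$, some $T\in\mathcal F_m$ satisfies
\begin{equation}\label{eq:goal}
\sup_{\eta\in K_\eta}\KL\big(q_T(\cdot\given\eta)\,\|\,p(\cdot\given\eta)\big)\le\eps .
\end{equation}
In fact, \eqref{eq:goal} holds for every flow that obeys \eqref{eq:env} and is
$(M,\delta)$-close to $T_p$.
\end{theorem}

The original statement has an unspecified $R$ depending on
$M^*,A^*,B^*,\alpha,c$. Here $R=2$ will do. Alternatively, $\eps_0\in(0,1)$ may be
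prescribed, and $R$ then depends on $\eps_0$ and those five constants; see the
remark after the proof.

We keep two steps from \citet{song}: the change of variables and the Lipschitz
comparison for $|z|\le M$. The whole of their tail integration disappears. We show
that the KLD integrand, written in the variable $z$, is everywhere at most $\eps$
times the $N(0,4)$ density. For $|z|>M$ this takes one line, because $e^{z^2/8}$
outgrows every exponential function of $|z|$. The idea of replacing a cutoff by an
exponential weight is familiar from Chernoff's bound. An absolute value of $R$
could also be extracted from the original tail estimate, so the gain here lies in
the proof. Related bounds of divergences by distances between transport maps are
given by \citet{zech} on a cube and by \citet{baptista}, who also treat a Gaussian
base.

\subsection{KLD Rates for Neural Spline Flows}

We recall the version of the rational quadratic neural spline flow
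\citep[RQ-NSF;][]{durkan} analyzed by \citet{song}. Let $\clip(x,h)$ be the point
of $[-h,h]$ nearest to $x$, and let $H_c(t)=A_c+B_ct$. Divide $[-M,M]$ into $2K$
bins of width $w=M/K$, with knots $z_j=-M+jw$. A ReLU network with input $\eta$
returns $u,v_0,\dots,v_{2K}$. The knot slopes $s_j$ and knot values $y_j$ are
determined by
\[
\log s_j=\clip(v_j,H_c(|z_j|)),\quad
\Delta_j=\sqrt{s_js_{j+1}},\quad
y_K=\clip(u,M^*),\quad
y_{j+1}-y_j=w\Delta_j .
\]
At $z=z_j+tw$, with $0\le t\le1$, the flow is
\begin{equation}\label{eq:rq}
T(\eta,z)=y_j+w\Delta_j\,
\frac{\Delta_jt^2+s_jt(1-t)}{\Delta_j+(s_j+s_{j+1}-2\Delta_j)t(1-t)} .
\end{equation}
Beyond $\pm M$ it continues linearly with slopes $s_0$ and $s_{2K}$. As in
\citet{song}, the size of a network is its number of nonzero weights and biases.

\begin{lemma}\label{l:spline}
On the bin $[z_j,z_{j+1}]$ the flow \eqref{eq:rq} has a positive derivative, and
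\[
(\partial_zT)^{-1/2}=(1-t)\,s_j^{-1/2}+t\,s_{j+1}^{-1/2}.
\]
In particular, $\log\partial_zT$ lies between $\log s_j$ and $\log s_{j+1}$.
\end{lemma}

The rate involves the same two Lipschitz constants as in \citet{song}. Put
$\lambda(r)=c^{-1}e^{\alpha r^2}L_{CP}(r)$, extended to $r=0$ by its limit, and
\[
\begin{aligned}
\La&=\lambda(M_0),\\
\Lb(M)&=\max\big\{M+e^{H(M)}L_S(G(M)),\ L_{CP}(G(M))+\lambda(G(M))L_S(G(M))\big\}.
\end{aligned}
\]

\begin{theorem}[Conditional RQ-NSF]\label{t:rq}
Let $p\in\mathcal P$, $M^*>M_0$, $A_c>A_d$, $B_c>B_d$ and $w_0>0$. The flows
\eqref{eq:rq} with $w\le w_0$ provide classes that satisfy Assumption~\ref{a:F}
for any $A^*\ge A_c+B_cw_0$ and $B^*\ge B_c$. Let $\eps,M,\delta$ be as in
Theorem~\ref{t:main}. For every integer
$K\ge\max\{2M\Lb(M)/\delta,\ M/w_0\}$, some flow with $2K$ bins and at most
\[
C_0\,(2K+2)\Big(1+\frac{(\La\vee\Lb(M))\,\diam}{\delta}\Big)^{d_\eta}
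\]
parameters satisfies \eqref{eq:goal}. The constant $C_0$ depends only on $d_\eta$.
\end{theorem}

To compare this with Theorem~2 of \citet{song}, write
$\Lambda=\tG(M)L_S(\tG(M))$ and suppose $\diam>0$. They take $K$ of order
$e^{2H_c(M)}M\Lb(M)\Lambda/\eps$, and at least $M/w_0$. Their parameter count is
of order $(2K+2)A^{d_\eta}\log A$, where
$A=e^{2H_c(M)}\Lambda\,(\La\vee\Lb(M))\,\diam/\eps$. Both arguments pass through
Theorem~\ref{t:main} and so concern small $\eps$. For small $\eps$ we have
$\Lambda\ge1$ and $A\ge e$, and hence $1/\delta\le12\Lambda/\eps$. Thus
Theorem~\ref{t:rq} implies their bounds, and it removes the factors $e^{2H_c(M)}$
and $\log A$. Section~\ref{s:umnn} treats their other example, unconstrained
monotonic neural networks.

Lemma~\ref{l:spline} holds because \eqref{eq:rq} is linear fractional on each bin.
Splines of that type are classical \citep{fuhr} and were used in flows by
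\citet{dolatabadi}. Our observation is that the choice
$\Delta_j=\sqrt{s_js_{j+1}}$ puts the flow \eqref{eq:rq} among them. General
rational quadratic splines have no such cancellation; see \citet{lui} for their
$C^1$ approximation theory on a bounded domain.

\subsection{Guarantees for NeVI-Cut}

The last two results are Corollary~1 and Theorem~3 of \citet{song}. In the
second, we weaken the condition on the upstream draws.

\begin{corollary}[Population loss]\label{c:pop}
In the setting of Theorem~\ref{t:main}, $\calR$ attains its minimum on $\Theta_m$
for every $m$. If $m\ge C^*(\eps)$, this minimum is at most $\eps$.
\end{corollary}

\begin{theorem}[Sample loss]\label{t:sample}
In the setting of Theorem~\ref{t:main}, fix $m\ge C^*(\eps)$. Each $\calR_N$ has a
minimizer $\hat\vartheta_N\in\Theta_m$. If $\mu_N\to\mu$ weakly, then for any
choice of minimizers
\[
\limsup_{N\to\infty}\calR(\hat\vartheta_N)\le\eps .
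\]
In particular, this holds almost surely if the draws are iid from $\mu$, or form a
stationary ergodic Markov chain with invariant law $\mu$.
\end{theorem}

\section{Discussion}\label{sec:disc}

The uniform KLD rate for conditional flows follows from a single pointwise
inequality. Since nothing is integrated explicitly, the form of the envelope plays
little part. The proof of Theorem~\ref{t:main} is unchanged if $A^*+B^*t$ is
replaced throughout by any nonnegative increasing function that is $o(t^2)$ and
bounds the log-derivatives of both $T$ and $T_p$. The proof uses neither
Assumption~\ref{a:p}(ii) nor any regularity in $\vartheta$.

The scope of the results is that of the original theory. The downstream parameter
is scalar, the networks are sparse, and the variational objective is assumed to be
minimized exactly. We make no claim about the optimization algorithm.

\clearpage
\begin{center}
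{\Large\bf Supplement}
\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\setcounter{lemma}{0}\setcounter{theorem}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The function $W(t)=A^*+B^*t+|\log c|+\alpha\tG(t)^2$ grows at most exponentially.
So there is a $t_0\ge1$ with $W(t)\le\frac12e^{t^2/8}$ for all $t\ge t_0$. Take
$\eps_0=e^{-t_0^2/4}$. Since $R\ge2$ and $\eps\le\eps_0$,
\begin{equation}\label{eq:M}
M\ge t_0\qquad\text{and}\qquad e^{-M^2/4}\le\eps .
\end{equation}
Let $T$ obey \eqref{eq:env} and be $(M,\delta)$-close to $T_p$. By
Assumption~\ref{a:F}, $\mathcal F_m$ contains such a flow. Note that $T_p$ also
obeys \eqref{eq:env}. Fix $\eta$ and drop it from the notation. By \eqref{eq:cov},
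\[
\KL(q_T\,\|\,p)=\int\ell(z)\phi(z)\,dz,
\qquad
\ell(z)=\log\phi(z)-\log T'(z)-\log p(T(z)).
\]
The function $\frac12e^{3z^2/8}\phi(z)$ is the $N(0,4)$ density, so it suffices to
prove that
\begin{equation}\label{eq:key}
\ell(z)\le\tfrac{\eps}{2}\,e^{3z^2/8}\qquad\text{for all }z.
\end{equation}

Suppose $|z|>M$. The envelope \eqref{eq:env}, Assumption~\ref{a:p}(iv) and
$\phi\le1$ give $\ell(z)\le W(|z|)$. By \eqref{eq:M},
$W(|z|)\le\frac12e^{-z^2/4}e^{3z^2/8}\le\frac\eps2e^{3z^2/8}$.

Suppose $|z|\le M$. On $[-M,M]$, the mean value theorem for the exponential gives
$|T'-T_p'|\le\delta e^{A^*+B^*M}$. Since $\tG(M)\ge M\ge1$, it follows that
$|T(z)-T_p(z)|\le\delta+\delta Me^{A^*+B^*M}\le2\delta\tG(M)$. Both $T(z)$ and
$T_p(z)$ lie in $[-\tG(M),\tG(M)]$. By \eqref{eq:covp} and
Assumption~\ref{a:p}(i),
\[
\ell(z)=\log\frac{T_p'(z)}{T'(z)}+\log\frac{p(T_p(z))}{p(T(z))}
\le\delta+2\delta\,\tG(M)L_S(\tG(M))\le\frac\eps3 .
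\]
Thus \eqref{eq:key} holds in both cases.
\end{proof}

\noindent\emph{Remark.} The choice of $R$ and $\eps_0$ was used only to obtain
\eqref{eq:M}. For a prescribed $\eps_0\in(0,1)$, the value
$R=\max\{2,\,t_0/\sqrt{-\log\eps_0}\}$ also gives \eqref{eq:M}.

\medskip
The main theorem is now proved. The rest of the Supplement concerns its
applications.

\begin{proof}[Proof of Corollary~\ref{c:pop}]
For $T=T_\vartheta$, the function $\ell$ above is Borel in $(\eta,z)$ and
continuous in $\vartheta$. For all $(\vartheta,\eta,z)$ it satisfies
\[
\log\phi(z)-A^*-B^*|z|-\log\sup p\ \le\ \ell(z)\ \le\ W(|z|).
\]
Both bounds are integrable against $\phi$. By dominated convergence, $\calR$ is
continuous on the compact set $\Theta_m$, so it attains its minimum.
Theorem~\ref{t:main} bounds this minimum by $\eps$.
\end{proof}

The next proof uses a standard property of the KLD
\citep[Lemma~1.4.3]{dupuis}: if probability measures on a Polish space satisfy
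$Q_N\to Q$ and $P_N\to P$ weakly, then
$\KL(Q\|P)\le\liminf_N\KL(Q_N\|P_N)$.

\begin{proof}[Proof of Theorem~\ref{t:sample}]
Corollary~\ref{c:pop} holds for every probability measure on $K_\eta$. Applied to
$\mu_N$, it shows that $\hat\vartheta_N$ exists and that
$\calR_N(\hat\vartheta_N)\le\eps$. Pass to a subsequence along which
$\calR(\hat\vartheta_N)$ tends to its upper limit and
$\hat\vartheta_N\to\vartheta\in\Theta_m$. As $\calR$ is continuous, that upper
limit is $\calR(\vartheta)$.

Let $Q_N$ and $P_N$ be the laws of $(\eta,T_{\hat\vartheta_N}(\eta,Z))$ and
$(\eta,T_p(\eta,Z))$, where $\eta\sim\mu_N$ is independent of $Z$. Define $Q$ and
$P$ in the same way from $\vartheta$ and $\mu$. The map $T_\vartheta(\eta,z)$ is
jointly continuous by assumption. So is $T_p$, since it is continuous in $\eta$
and locally Lipschitz in $z$ uniformly in $\eta$. By the continuous mapping
theorem, $Q_N\to Q$ and $P_N\to P$ weakly. The measures $Q_N$ and $P_N$ have the
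same $\eta$-marginal, as do $Q$ and $P$. Hence
\[
\calR(\vartheta)=\KL(Q\|P)\le\liminf_N\KL(Q_N\|P_N)
=\liminf_N\calR_N(\hat\vartheta_N)\le\eps .
\]
For stationary ergodic draws, apply Birkhoff's theorem to a countable dense subset
of $C(K_\eta)$. This gives $\mu_N\to\mu$ weakly, almost surely.
\end{proof}

\section{Proofs for the Neural Flow Classes}

\subsection{Lipschitz Bounds and Networks}

Lipschitz constants refer to the $\ell_1$ norm. The first lemma and its argument
are from \citet[Lemma~1]{song}. We include the proof for completeness.

\begin{lemma}\label{l:lip}
For $p\in\mathcal P$, the median $T_p(\cdot,0)$ is $\La$-Lipschitz on $K_\eta$,
and $g_p:=\log\partial_zT_p$ is $\Lb(M)$-Lipschitz on $K_\eta\times[-M,M]$.
\end{lemma}

\begin{proof}
Suppose $\theta=T_p(\eta,z)$ and $\theta'=T_p(\eta',z)$ lie in $[-r,r]$. Since
$F_p(\theta\given\eta)=\Phi(z)=F_p(\theta'\given\eta')$, parts (iv) and (ii) of
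Assumption~\ref{a:p} give
\[
ce^{-\alpha r^2}|\theta-\theta'|
\le|F_p(\theta\given\eta')-F_p(\theta'\given\eta')|
=|F_p(\theta\given\eta')-F_p(\theta\given\eta)|
\le L_{CP}(r)\|\eta-\eta'\|_1 .
\]
Taking $z=0$ and $r=M_0$ proves the first claim. Taking $r=G(M)$ shows that, on
$K_\eta\times[-M,M]$, the map $T_p$ is $\lambda(G(M))$-Lipschitz in $\eta$. It is
also $e^{H(M)}$-Lipschitz in $z$ there. By \eqref{eq:covp},
$g_p(\eta,z)=\log\phi(z)-\log p(T_p(\eta,z)\given\eta)$, and $\log\phi$ is
$M$-Lipschitz on $[-M,M]$. The second claim now follows from parts (i) and (ii) of
Assumption~\ref{a:p} with $r=G(M)$.
\end{proof}

The second lemma takes the place of Yarotsky's theorem. It applies the extension
formula of \citet{mcshane} on a finite net. This use of the formula for ReLU
networks is known; see \citet[Section~3.1]{beck}.

\begin{lemma}\label{l:net}
Let $X$ be a nonempty subset of a coordinate cube of side $D$ in $\bbR^d$, and let
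$L\ge0$ and $\delta>0$. Every $L$-Lipschitz $f:X\to\bbR$ is uniformly within
$\delta$ of a ReLU network of size at most $C_d(1+LD/\delta)^d$, where $C_d$
depends only on $d$. The architecture does not depend on $f$, and the parameters
stay bounded when $\sup|f|$ does.
\end{lemma}

\begin{proof}
Cut the cube into $n^d$ equal cubes, where $n=\lfloor2dLD/\delta\rfloor+1$. Choose
a point $x_k\in X$ in each small cube that meets $X$, and put
\[
\tilde f(x)=\min_k\{f(x_k)+L\|x-x_k\|_1\}.
\]
For $x\in X$, every term is at least $f(x)$. The term from a cube containing $x$
is at most $f(x)+2LdD/n\le f(x)+\delta$. Using $|a|=a_++(-a)_+$, each term costs
$O(d)$ parameters. Using $\min(a,b)=a_+-(-a)_+-(a-b)_+$ along a binary tree, the
minimum costs $O(1)$ more per term. The function $f$ enters only through the
biases, which are affine in the values $f(x_k)$.
\end{proof}

\subsection{Neural Spline Flows}

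\begin{proof}[Proof of Lemma~\ref{l:spline}]
Write $s_j=a^2$ and $s_{j+1}=b^2$ with $a,b>0$, so that $\Delta_j=ab$. The fraction
in \eqref{eq:rq} is
\[
\frac{abt^2+a^2t(1-t)}{ab+(a-b)^2t(1-t)}
=\frac{at\,\{bt+a(1-t)\}}{\{at+b(1-t)\}\{bt+a(1-t)\}}
=\frac{at}{at+b(1-t)} .
\]
Differentiating gives
$\partial_zT=a^2b^2/\{at+b(1-t)\}^2=\{(1-t)/a+t/b\}^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rq}]
\emph{Regularity and envelope.} By Lemma~\ref{l:spline}, $(\partial_zT)^{-1/2}$ is
the piecewise linear interpolant of the positive numbers $s_j^{-1/2}$, extended by
constants beyond $\pm M$. The $s_j$ and $T(\eta,0)=y_K$ are continuous in $\eta$
and the network parameters. This gives Assumption~\ref{a:F}(i). The lemma and the
clipping give $|\log\partial_zT|\le H_c(|z|+w_0)$ for all $z$, and $|y_K|\le M^*$.
Hence \eqref{eq:env} holds.

\emph{Approximation.} Let $M,\delta>0$ be arbitrary, and let $K$ satisfy the
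inequality in the statement. By Lemmas~\ref{l:lip} and~\ref{l:net}, we can
approximate the $2K+2$ functions $T_p(\cdot,0)$ and $g_p(\cdot,z_j)$ within
$\delta/2$ by parallel networks of the stated total size. The target values lie in
the clipping intervals, so clipping does not increase these errors. Let
$z\in[z_j,z_{j+1}]$. Since $w\Lb(M)\le\delta/2$, both $\log s_j$ and
$\log s_{j+1}$ are within $\delta$ of $g_p(\eta,z)$. The same is then true of
$\log\partial_zT(\eta,z)$, which lies between them. Thus $T$ is
$(M,\delta)$-close to $T_p$. For $M,\delta$ as in \eqref{eq:Md},
Theorem~\ref{t:main} gives \eqref{eq:goal}.

\emph{Indexing the classes.} It remains to arrange these flows as in
Assumption~\ref{a:F}(iii). Replacing $M_0$ by $M^*$ in $\La$ and $\Lb$ can only
increase them, and makes them independent of $p$. For each integer $k\ge1$, the
construction with $(M,\delta)=(k,1/k)$ then gives one architecture and one compact
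box of parameters that serve all $p\in\mathcal P$ with $M_0<M^*$. Choose integers
$m_1<m_2<\cdots$ bounding the sizes of these architectures. For
$m_k\le m<m_{k+1}$, let $\mathcal F_m$ be the $k$th family, padded with unused
parameters. For $m<m_1$, let it contain only $T(\eta,z)=z$. Then
Assumption~\ref{a:F}(iii) holds with $C(M,\delta)=m_k$, where
$k=\lceil M\vee\delta^{-1}\rceil$.
\end{proof}

\subsection{Unconstrained Monotonic Neural Networks}\label{s:umnn}

These flows were introduced by \citet{wehenkel}. In the clipped conditional form
of \citet{song}, they are
\begin{equation}\label{eq:umnn}
T(\eta,z)=\clip(a(\eta),M^*)
+\int_0^z\exp\big\{\clip(g(\eta,x),\,A^*+B^*|x|)\big\}\,dx,
\end{equation}
where $a$ and $g$ are ReLU networks. The next result gives the corresponding rate
of \citet{song} without its logarithmic factors.

\begin{theorem}[Conditional monotonic networks]
Let $p\in\mathcal P$, $M^*>M_0$, $A^*>A_d$ and $B^*>B_d$, and let $\eps,M,\delta$
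be as in Theorem~\ref{t:main}. Some flow \eqref{eq:umnn} satisfies
\eqref{eq:goal}, with networks $a$ and $g$ of sizes at most
\[
C_{d_\eta}\Big(1+\frac{\La\,\diam}{\delta}\Big)^{d_\eta}
\qquad\text{and}\qquad
C_{d_\eta+1}\Big(1+\frac{\Lb(M)(\diam+2M)}{\delta}\Big)^{d_\eta+1}.
\]
\end{theorem}

\begin{proof}
The flow obeys \eqref{eq:env} by construction. By Lemmas~\ref{l:lip}
and~\ref{l:net}, networks of these sizes approximate $T_p(\cdot,0)$ on $K_\eta$
and $g_p$ on $K_\eta\times[-M,M]$ within $\delta$. Clipping does not increase the
errors, so $T$ is $(M,\delta)$-close to $T_p$. Apply Theorem~\ref{t:main}.
\end{proof}

\end{document}
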